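\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{A Short Analysis of Ensemble Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\large Note on the statement proved
\end{center}

The paper of Lu and Van Roy \cite{lu2017} states two regret bounds. The first
is its Theorem 3, which the authors withdraw in an erratum. That theorem cannot
be proved as printed, because it is false: Proposition \ref{prop:false} gives a
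counterexample. The second is the Bayesian bound that the erratum puts in its
place, due to Qin, Wen, Lu, and Van Roy \cite{qin2022}. Our simpler proof is of
this second bound, at full strength and with slightly better explicit terms
(Theorem \ref{thm:main}).

\begin{abstract}
Ensemble sampling imitates Thompson sampling by acting on one of finitely many
randomly perturbed models. This paper gives a short, self-contained proof of its
Bayesian regret bound for the linear-Gaussian bandit. Both terms of the bound
come from one consequence of $\log x \le x-1$, applied once to the optimal action
and once to the vector of action counts. The proof needs neither Sanov's theorem
nor the calculus of mutual information. We also refute the original comparison
with Thompson sampling, which was conditioned on the true model, and prove the
part of it that remains valid.
\end{abstract}

\section{Introduction}

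Thompson sampling \cite{thompson1933} explores by drawing a fresh model from the
posterior in every period. Such draws can be expensive, and ensemble sampling
\cite{lu2017} replaces them with draws from a pool of $M$ models, each trained on
its own perturbed copy of the data. The pool is hard to analyze because it
chooses the actions that generate those data.

Lu and Van Roy \cite{lu2017} addressed this dependence by indexing noise by
action counts, applying Sanov's theorem to each count vector, and taking a union
bound. Their last step confused Thompson sampling run on its own histories with
Thompson sampling evaluated on the histories of the ensemble. Qin et al.\
\cite{qin2022} describe this mistake and obtain a Bayesian bound by joining the
concentration result of \cite{lu2017} to the information ratio analysis of Russo
and Van Roy \cite{russo2016}. Theirs is the closest work to ours, and it
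contains the only earlier proof of that bound known to us. Later papers
\cite{janz2024,lee2024,janz2026,hwang2026} prove frequentist guarantees with small
ensembles. They treat variants with inflated perturbations, and their rates do
not yield the bound considered here.

Our proof rests on a familiar observation: if nonnegative random variables $U_j$
have means at most one, then $\E[\log U_J]$ is at most the entropy of $J$, however
the index $J$ is chosen. Inequalities of this kind underlie the selection bias
bounds of Russo and Zou \cite{russozou2016}. We keep the count coupling of
\cite{lu2017} and the square-root splitting of regret from \cite{qin2022}, and we
use the observation to replace the two long arguments that bound the resulting
pieces. One application involves a product of likelihood ratios, in the spirit of
Csisz\'ar's treatment of conditioned samples \cite{csiszar1984}. The other
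involves the linear reward estimator of Dani, Hayes, and Kakade \cite{dani2007}.
That such estimators lead to Bayesian regret bounds is known from Zimmert and
Lattimore \cite{zimmert2019}.

\section{Problem formulation}

Let $\A \subset \Re^d$ consist of $K \ge 2$ actions, and let
$\theta \sim N(\mu_0,\Sigma_0)$ with $\Sigma_0$ positive definite. In period
$t=0,\ldots,T-1$, the agent picks $A_t \in \A$ and receives
$R_{t+1} = \theta^\top A_t + W_{t+1}$. The noise terms are i.i.d.\ $N(0,\sigma^2)$
with $\sigma>0$. The parameter, the noise, and the agent's own random draws are
mutually independent.

Write $\alpha(\nu)$ for the action that maximizes $\nu^\top a$, and let
$A^* = \alpha(\theta)$. Ties will have probability zero, so any rule may break
them. The conditional regret of a policy $\pi$ is
\[
\Regret(T,\pi,\theta) = \sum_{t=0}^{T-1} \E\big[\theta^\top A^* - \theta^\top A_t \,\big|\, \theta\big],
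\]
and its expectation is the Bayesian regret. We write $\Ent$ for Shannon entropy
in nats, and we set
\[
v = \sigma^2 + \max_{a\in\A} a^\top \Sigma_0 a, \qquad
\rho = \Big(\E\Big[\max_{a\in\A} (\theta^\top a)^2\Big]\Big)^{1/2}, \qquad
\Delta(\theta) = \max_{a\in\A}\theta^\top a - \min_{a\in\A}\theta^\top a.
\]

The following instance will serve as our counterexample.

\begin{example}
\label{ex:longshot}
{\bf (long shot)} Given a positive integer $M$, take $d=1$, $\A=\{0,1\}$,
$\sigma=1$, and the prior $N(-b,1)$, where $b>0$ is chosen so that
$\P(\theta>0) = 1/(10M)$.
\end{example}

\section{Algorithms}
\label{se:algorithms}

Let $\F_t$ be generated by $A_0,R_1,\ldots,A_{t-1},R_t$ and the current action
$A_t$. Under any policy, Bayes' rule shows that $\theta$ has law
$N(\mu_t,\Sigma_t)$ given $\F_t$, where
\[
\Sigma_{t+1}^{-1} = \Sigma_t^{-1} + A_tA_t^\top/\sigma^2, \qquad
\Sigma_{t+1}^{-1}\mu_{t+1} = \Sigma_t^{-1}\mu_t + A_tR_{t+1}/\sigma^2.
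\]
We call $S_t = (\mu_t,\Sigma_t)$ the \emph{state}. For a state $s=(\mu,\Sigma)$,
let $p(s,a)$ be the probability that $\alpha(\nu)=a$ when $\nu\sim N(\mu,\Sigma)$.
Thompson sampling, denoted $\pi^\TS$, draws $A_t$ from $p(S_t,\cdot)$.

Ensemble sampling, denoted $\pi^\ES$, starts from independent prior draws
$\tilde\theta_{0,1},\ldots,\tilde\theta_{0,M}$. In period $t$ it draws a fresh
uniform index $m_t\in\{1,\ldots,M\}$ and plays $A_t = \alpha(\tilde\theta_{t,m_t})$.
It then updates every model by
\[
\Sigma_{t+1}^{-1}\tilde\theta_{t+1,m}
= \Sigma_t^{-1}\tilde\theta_{t,m} + A_t(R_{t+1}+\tilde W_{t+1,m})/\sigma^2,
\]
using fresh independent perturbations $\tilde W_{t+1,m}\sim N(0,\sigma^2)$.

\section{Analysis of ensemble sampling for the linear bandit}
\label{se:theory}

Our main result splits the Bayesian regret into a cost of learning and a cost of
using only $M$ models.

\begin{thm}
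\label{thm:main}
For all $T\ge1$ and $M\ge1$,
\[
\E[\Regret(T,\pi^\ES,\theta)]
\le \sqrt{2v\,d\,T\,\Ent(A^*)} + 2\rho\, T\sqrt{\frac{(K-1)\log T}{M}}.
\]
Moreover, $\rho \le \max_{a\in\A}|\mu_0^\top a| + \sqrt{v\min\{d,\,6\log K\}}$.
\end{thm}

Theorem 1 of \cite{qin2022} has the same first term and the larger second term
\[
2\sqrt{\rho^2+\sigma^2}\;T\sqrt{K\log(6TM)/M},
\]
so it follows on every instance. If $v$ and $\max_a|\mu_0^\top a|$ are treated as
constants, Theorem \ref{thm:main} gives
\[
\E[\Regret(T,\pi^\ES,\theta)]
= O\left(\sqrt{dT\log K} + T\sqrt{\frac{\min\{d,\log K\}\,K\log T}{M}}\right).
\]
This is the bound in the erratum of \cite{lu2017}, with $\log T$ in place of
$\log(6TM)$. We outline the argument here and give every step in Appendix
\ref{app:main}.

\medskip
\noindent{\it Sketch of Proof.}
Given the state, let $w_t(a)^2$ be the probability that $a$ is played divided by
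the probability that $a$ is optimal, and put $w_t^*=w_t(A^*)$. A change of
measure and the Cauchy--Schwarz inequality bound the regret of period $t$ by
\[
\E\big[w_t^*(\theta-\mu_t)^\top A^*\big] + 2\rho\sqrt{\E[(1-w_t^*)^2]}.
\]
We now use $\E[\log U_J]\le\Ent(J)$ twice. For the second term, $J$ is the vector
of action counts and $U_J$ is the product of $w_t(a)^2$ over the $M$ actions that
the models recommend. This gives $M\,\E[(1-w_t^*)^2]\le(K-1)\log T$. For the first
term, $J=A^*$ and $U_a$ is an exponential supermartingale built from estimates of
$w_t(a)(\theta-\mu_t)^\top a$. This bounds the sum over $t$ by
$\sqrt{2vdT\,\Ent(A^*)}$. \qed
\medskip

The first application replaces the following chain in \cite{lu2017,qin2022}:
Sanov's theorem for the empirical action distribution, a union bound, integration
of the resulting tail, and a convexity step that returns to the action
distribution given the history. We never estimate the empirical distribution. We
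test the ensemble against a single likelihood ratio, so there are no types to
count, which is why $\log M$ disappears. The second application replaces the
decomposition of mutual information, the sub-Gaussian lower bound on divergence,
the trace--rank inequality for a $K\times K$ matrix, and the chain rule over time.

We turn to regret conditioned on $\theta$. Theorem 3 of \cite{lu2017} asserted
that, for every $\epsilon>0$,
\begin{equation}
\label{eq:claim}
M\ge\frac{4K}{\epsilon^2}\log\frac{4KT}{\epsilon^3}
\quad\Longrightarrow\quad
\Regret(T,\pi^\ES,\theta)\le\Regret(T,\pi^\TS,\theta)+\epsilon\Delta(\theta)T.
\end{equation}

\begin{prop}
\label{prop:false}
In Example \ref{ex:longshot}, with $M$ models, every $\theta\ge b+4\sqrt{\log T}$
satisfies
\[
\Regret(T,\pi^\ES,\theta)\ge 0.9\,\Delta(\theta)T
\qquad\text{and}\qquad
\Regret(T,\pi^\TS,\theta)\le 10M\Delta(\theta).
\]
In particular, for $\epsilon=1/2$, $M=10^3$, and $T=10^5$, statement
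\eqref{eq:claim} fails on a set of positive prior probability.
\end{prop}

For $\epsilon=1/2$, the conclusion of \eqref{eq:claim} fails in this example
whenever $M<T/25$, so no change of constants can save a logarithmic ensemble size.
The cause is under-exploration, a hazard of approximate sampling studied in
\cite{phan2019}. Linear regret for ensembles with $M\le d/2$ is shown in
\cite{janz2026}.

The comparison becomes true if Thompson sampling is evaluated at the states that
ensemble sampling visits. This is what the argument of \cite{lu2017} supports,
and our method proves it in a few lines with a smaller ensemble.

\begin{prop}
\label{prop:shadow}
Let $S_0,\ldots,S_{T-1}$ be generated by ensemble sampling. If $\epsilon>0$ and
$M\ge (K-1)(\log T)/(2\epsilon^2)$, then
\[
\Regret(T,\pi^\ES,\theta)
\le \sum_{t=0}^{T-1}\E\Big[\theta^\top A^*-\sum_{a\in\A}p(S_t,a)\,\theta^\top a\,\Big|\,\theta\Big]
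+\epsilon\Delta(\theta)T.
\]
\end{prop}

Both propositions are proved in Appendix \ref{app:conditional}. Neither is needed
for Theorem \ref{thm:main}.

\section{Conclusion}

Two entropies govern the Bayesian regret bound for ensemble sampling. The entropy
of the optimal action pays for learning, and the entropy of the action counts,
shared among $M$ models, pays for reusing the ensemble. One elementary inequality
accounts for both.

Our counterexample uses values of $\theta$ that are rare under the prior. It does
not decide whether the comparison in \eqref{eq:claim} holds after averaging over
$\theta$, and we make no claim about that question.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We begin with the inequality that supplies both terms.

\begin{lemma}
\label{le:selection}
Let $J$ take values in a finite set, and let $U_j\ge0$ satisfy $\E[U_j]\le1$ for
each $j$ in that set. Then $\E[\log U_J]\le\Ent(J)$.
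\end{lemma}

\begin{proof}
Put $P_j=\P(J=j)$. Since $\log x\le x-1$,
\[
\log U_J \le -\log P_J + P_JU_J-1 \le -\log P_J+\sum_jP_jU_j-1.
\]
Take expectations.
\end{proof}

From now on, actions are chosen by ensemble sampling. Let $C_t\in\mathbb{N}^\A$
count the plays of each action before period $t$. Its entries sum to $t$, so it
has at most $(t+1)^{K-1}$ values, and
\begin{equation}
\label{eq:counts}
\Ent(C_t)\le(K-1)\log T\qquad\text{for } t<T.
\end{equation}
The next lemma is the coupling of \cite{lu2017}, which we reprove.

\begin{lemma}
\label{le:table}
The process can be realized together with random states $S^c=(\mu^c,\Sigma^c)$ and
models $\tilde\theta^c_m$, indexed by $c\in\mathbb{N}^\A$, so that:
\begin{enumerate}
\item[(i)] $S_t=S^{C_t}$ and $\tilde\theta_{t,m}=\tilde\theta^{C_t}_m$ for all $t$ and $m$;
\item[(ii)] for each fixed $c$, given $(\theta,S^c)$, the models
$\tilde\theta^c_1,\ldots,\tilde\theta^c_M$ are i.i.d.\ $N(\mu^c,\Sigma^c)$.
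\end{enumerate}
\end{lemma}

\begin{proof}
Draw independent $N(0,\sigma^2)$ variables $Z_{n,a}$ and $\tilde Z_{n,a,m}$ in
advance, and use them as the noise and the perturbations at the $n$th play of $a$.
Each period reads only unread variables, so the law of the process is unchanged.
With sums over $a\in\A$ and $1\le n\le c_a$, define
\begin{align*}
\Sigma^c &= \Big(\Sigma_0^{-1}+\sigma^{-2}\sum aa^\top\Big)^{-1},\\
\mu^c &= \Sigma^c\Big(\Sigma_0^{-1}\mu_0+\sigma^{-2}\sum a\,(\theta^\top a+Z_{n,a})\Big),\\
\tilde\theta^c_m &= \mu^c+\Sigma^c\Big[\Sigma_0^{-1}(\tilde\theta_{0,m}-\mu_0)+\sigma^{-2}\sum a\,\tilde Z_{n,a,m}\Big].
\end{align*}
Summing the updates of Section \ref{se:algorithms} gives (i). The vectors in square
brackets are i.i.d.\ $N(0,(\Sigma^c)^{-1})$ and independent of $(\theta,Z)$, which
gives (ii).
\end{proof}

Let $q_t(s,\cdot)$ be the conditional distribution of $A_t$ given $S_t=s$, chosen
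to be a probability vector for every $s$. Define
\[
r_t(s,a)=\frac{q_t(s,a)}{p(s,a)},\qquad
w_t(a)=\sqrt{r_t(S_t,a)},\qquad
w_t^*=w_t(A^*),
\]
with $r_t=0$ where $p=0$. The function $r_t$ is deterministic, so it can also be
evaluated at the states $S^c$.

By Lemma \ref{le:table}(ii), almost surely no $\tilde\theta^c_m$ produces a tie and
$p(S^c,\alpha(\tilde\theta^c_m))>0$ for all $c$ and $m$. Hence $p(S_t,A_t)>0$, and
so $q_t(S_t,a)=w_t(a)^2p(S_t,a)$, almost surely. Given $S_t$, the law of $A^*$ is
$p(S_t,\cdot)$. It follows that
\begin{equation}
\label{eq:change}
\E[f(S_t,A_t)]=\E\big[(w_t^*)^2f(S_t,A^*)\big]
\end{equation}
whenever either side is defined. In particular, $\E[(w_t^*)^2]=1$.

Our first use of Lemma \ref{le:selection} shows that $w_t^*$ is close to one.

\begin{lemma}
\label{le:ensemble}
$\E[(1-w_t^*)^2]\le\Ent(C_t)/M$.
\end{lemma}

\begin{proof}
Let $U_c=\prod_{m=1}^M r_t(S^c,\alpha(\tilde\theta^c_m))$. By Lemma
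\ref{le:table}(ii), the factors are conditionally independent, each with
conditional mean $\sum_ap(S^c,a)r_t(S^c,a)\le1$. Thus $\E[U_c]\le1$. The index
$m_t$ is uniform and independent of the state and the models at time $t$, so
Lemma \ref{le:selection}, Lemma \ref{le:table}(i), and \eqref{eq:change} give
\[
\frac{\Ent(C_t)}{M}
\ge\frac{\E[\log U_{C_t}]}{M}
=\E[\log r_t(S_t,A_t)]
=\E\big[(w_t^*)^2\log\big((w_t^*)^2\big)\big].
\]
All negative parts here are integrable, by \eqref{eq:change} and
$x\log x\ge-1/e$. To finish, note that $\log x\ge1-1/x$ implies
$x^2\log(x^2)\ge(1-x)^2+x^2-1$ for $x\ge0$, and recall that $\E[(w_t^*)^2]=1$.
\end{proof}

Our second use bounds the cost of learning.

\begin{lemma}
\label{le:learning}
$\sum_{t=0}^{T-1}\E[w_t^*(\theta-\mu_t)^\top A^*]\le\sqrt{2v\,d\,T\,\Ent(A^*)}$.
\end{lemma}

\begin{proof}
Let $B_t=\sum_aq_t(S_t,a)\,aa^\top$, with pseudoinverse $B_t^+$, and set
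\[
g_t(a)=w_t(a)\,a^\top B_t^+A_t,\qquad
\xi_{t+1}=R_{t+1}-\mu_t^\top A_t=A_t^\top(\theta-\mu_t)+W_{t+1}.
\]
The law of $\theta$ given $\F_t$ depends only on $S_t$, so $A_t$ and $\theta$ are
independent given $S_t$. Hence $\E[A_tA_t^\top\mid S_t,\theta]=B_t$, and
\begin{align*}
\E[g_t(A^*)^2]
&=\E\big[(w_t^*)^2A^{*\top}B_t^+A^*\big]
=\E\big[A_t^\top B_t^+A_t\big]
=\E[\operatorname{tr}(B_t^+B_t)]\le d,\\
\E[g_t(A^*)\,\xi_{t+1}]
&=\E\big[w_t^*A^{*\top}B_t^+B_t(\theta-\mu_t)\big]
=\E\big[w_t^*(\theta-\mu_t)^\top A^*\big].
\end{align*}
The first line uses $B_t^+B_tB_t^+=B_t^+$ and \eqref{eq:change}. In the second,
$W_{t+1}$ is centered and independent of $(\theta,\F_t)$, while $B_t^+B_t$ is the
orthogonal projection onto the span of $\{a:q_t(S_t,a)>0\}$. That span contains
$A^*$ whenever $w_t^*>0$.

For fixed $a$, the variable $g_t(a)$ is $\F_t$-measurable. The variable $\xi_{t+1}$
is $\F_{t+1}$-measurable and, given $\F_t$, is a centered Gaussian with variance
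$A_t^\top\Sigma_tA_t+\sigma^2\le v$. For any $\lambda>0$, successive conditioning
therefore shows that
\[
U_a=\exp\sum_{t=0}^{T-1}\Big(\lambda g_t(a)\,\xi_{t+1}-\tfrac12\lambda^2v\,g_t(a)^2\Big)
\]
has mean at most one. Lemma \ref{le:selection} with $J=A^*$ yields
\[
\sum_{t=0}^{T-1}\E\big[w_t^*(\theta-\mu_t)^\top A^*\big]
\le\frac{\Ent(A^*)}{\lambda}+\frac{\lambda v\,d\,T}{2}.
\]
Take the infimum over $\lambda$.
\end{proof}

We now combine the two estimates. Since $\mu_t^\top A_t=\E[\theta^\top A_t\mid\F_t]$,
equation \eqref{eq:change} and Jensen's inequality give
\[
\E[\theta^\top A_t]=\E\big[(w_t^*)^2\mu_t^\top A^*\big],\qquad
\E\big[(w_t^*\mu_t^\top A^*)^2\big]=\E\big[(\mu_t^\top A_t)^2\big]\le\rho^2.
\]
Also $\E[(\theta^\top A^*)^2]\le\rho^2$. Splitting the regret as in \cite{qin2022}
and applying the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\E[\theta^\top A^*-\theta^\top A_t]
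&=\E\big[w_t^*(\theta-\mu_t)^\top A^*\big]
+\E\big[(1-w_t^*)(\theta^\top A^*+w_t^*\mu_t^\top A^*)\big]\\
&\le\E\big[w_t^*(\theta-\mu_t)^\top A^*\big]+2\rho\sqrt{\E[(1-w_t^*)^2]}.
\end{align*}
Sum over $t$ and apply Lemma \ref{le:learning}, Lemma \ref{le:ensemble}, and
\eqref{eq:counts}. This proves the regret bound.

It remains to give the standard estimate of $\rho$. Each
$X_a=(\theta-\mu_0)^\top a$ is a centered Gaussian with variance at most $v$. From
$X_a^2\le v\|\Sigma_0^{-1/2}(\theta-\mu_0)\|^2$ we get $\E[\max_aX_a^2]\le vd$.
Lemma \ref{le:selection}, with $U_a=e^{X_a^2/(4v)}/\sqrt2$ and $J$ a maximizer of
$X_a^2$, gives $\E[\max_aX_a^2]\le4v\log(\sqrt2K)\le6v\log K$. The triangle
inequality in $L^2$ completes the proof. \qed

\section{Proofs of Propositions \ref{prop:false} and \ref{prop:shadow}}
\label{app:conditional}

All probabilities, expectations, and entropies in this section are taken with the
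value of $\theta$ fixed.

\begin{proof}[Proof of Proposition \ref{prop:false}]
Since $\theta>0$, the regret is $\Delta(\theta)=\theta$ times the expected number
of plays of action $0$. Playing $0$ changes neither the state nor any model.

With probability $(1-\frac1{10M})^M\ge0.9$, all initial models are negative.
Ensemble sampling then plays $0$ forever, which proves the first inequality.

Until it first plays $1$, Thompson sampling does so with probability $1/(10M)$ in
each period. The expected number of plays of $0$ in this phase is therefore at most
$10M-1$. After $n\ge1$ plays of $1$, its posterior draw in period $t$ can be
written as
\[
X_{n,t}=\frac{n\theta-b+Z_1+\cdots+Z_n}{n+1}+\frac{G_t}{\sqrt{n+1}},
\]
where $Z_i$ is the noise at the $i$th play of $1$, and all $Z_i$ and $G_t$ are
independent standard Gaussians. For fixed $(n,t)$, this is a Gaussian with mean at
least $(\theta-b)/2\ge2\sqrt{\log T}$ and variance $(2n+1)/(n+1)^2\le1$. Hence
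$\P(X_{n,t}\le0)\le T^{-2}$. Summing over $1\le n\le t<T$ shows that the expected
number of later plays of $0$ is at most one. This proves the second inequality.

For $K=2$, $\epsilon=1/2$, and $T=10^5$, the hypothesis of \eqref{eq:claim} reads
$M\ge32\log(64\cdot10^5)\approx501.5$, which $M=10^3$ satisfies. The conclusion
would then force $0.9\,\Delta(\theta)T\le(0.1+0.5)\,\Delta(\theta)T$, which is false.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shadow}]
We use Hoeffding's lemma \cite{hoeffding1963}: a centered random variable $D$
confined to an interval of length $\ell$ satisfies
$\E[e^{\lambda D}]\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$. Put
\[
D^c_m=\sum_{a}p(S^c,a)\,\theta^\top a-\theta^\top\alpha(\tilde\theta^c_m).
\]
By Lemma \ref{le:table}(ii), given $S^c$, these $M$ variables are independent,
centered, and confined to an interval of length $\Delta(\theta)$. So for
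$\lambda>0$, the variable
$U_c=\exp\big(\lambda\sum_mD^c_m-M\lambda^2\Delta(\theta)^2/8\big)$ has mean at most
one. Apply Lemma \ref{le:selection} with $J=C_t$, and use \eqref{eq:counts} and the
uniformity of $m_t$, to obtain
\[
\E\Big[\sum_ap(S_t,a)\,\theta^\top a-\theta^\top A_t\Big]
\le\frac{(K-1)\log T}{\lambda M}+\frac{\lambda\Delta(\theta)^2}{8}.
\]
The infimum over $\lambda$ is
$\Delta(\theta)\sqrt{(K-1)(\log T)/(2M)}\le\epsilon\Delta(\theta)$. Summing over $t$
gives the claim.
\end{proof}

\end{document}
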